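# Optimal Hölder Exponents of Sunny Right Bregman Retractions in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a finite and cofinite Legendre function on an infinite dimensional reflexive Banach space $X$, with $f$ and $f^*$ totally convex. Martín-Márquez, Reich and Sabach showed that every nonempty fixed point set of a right quasi-Bregman nonexpansive operator on $X$ is the range of a sunny retraction of the same kind. We determine how regular these retractions can be made by the choice of $f$. The supremum of the exponents $\gamma$ for which some such $f$ makes all of them locally $\gamma$-Hölder is $p(X)/q(X)$, the ratio of the best power types of smoothness and convexity of equivalent norms. They can all be made locally Lipschitz exactly when $X$ is isomorphic to a Hilbert space. If $X$ is not superreflexive, then for every such $f$ each prescribed modulus of continuity fails. Each obstruction is realized by a single retraction onto a compact set.

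**2020 Mathematics Subject Classification:** 46B03, 46B09, 46B20, 47H09, 52A41, 54C15.

**Key words and phrases.** Bregman distance, Bregman firmly nonexpansive operator, Hölder continuity, Legendre function, martingale, sunny retraction, superreflexive space, totally convex function.

## 1 Introduction

In a Hilbert space, the nearest point projection onto a closed and convex set is sunny and nonexpansive. The theory of sunny nonexpansive retractions, which goes back to Bruck [5], retains both properties in certain Banach spaces. Martín-Márquez, Reich and Sabach [15] found a Bregman counterpart of this theory in reflexive spaces. Call $f:X\to\mathbb R$ a *kernel* if it is Legendre and cofinite, and both $f$ and $f^*$ are totally convex. They proved that, for every kernel, a nonempty fixed point set of a right quasi-Bregman nonexpansive operator on $X$ is the range of a unique sunny retraction of the same type. This retraction is the right Bregman projection studied in [3].

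The price of this generality is that nonexpansivity is measured by the Bregman distance, and only relative to fixed points. On the other hand, the kernel is at our disposal, and it need not be homogeneous or related to the norm. It is therefore natural to ask how much of the norm nonexpansivity of Bruck's retractions a good kernel can restore.

Several sufficient conditions for continuity are known. Björnestål [4] estimated metric projections in terms of the moduli of convexity and smoothness of the norm, and Alber [1] did so for generalized projections. Aoyama, Kohsaka and Takahashi [2] studied the continuity of operators of type (R), which correspond to $f=\frac12\|\cdot\|^2$. Recently, Kostecki [10] has surveyed and extended the continuity theory of left and right Bregman projections, including Hölder estimates for kernels built from the norm. We know of no earlier obstruction which applies to all kernels at once.

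In this paper we find such an obstruction and show that it is sharp. Let $X$ be infinite dimensional and reflexive, and put $\gamma(X)=p(X)/q(X)$ (see Subsection 2.3). If $\gamma(X)<1$, then every kernel has a sunny retraction onto a compact set which fails to be locally Hölder for each exponent above $\gamma(X)$. Every positive exponent below $\gamma(X)$ is achieved by a suitable kernel, for all right Bregman firmly nonexpansive operators at once. In infinite dimensional $L^r$ spaces, $1<r<\infty$, the critical exponent is $\min\{r/2,2/r\}$, and it is achieved by the kernel $\|\cdot\|^r$ considered in [15, Section 6.2]. Thus no other kernel has a better exponent.

The main idea is as follows. Continuity of the retractions forces the second differences of $f$ along short vectors to be dominated by those along long vectors, whatever their directions. Averaging $f$ along a martingale which leaves the unit ball in few small steps then produces a function with a definite amount of uniform convexity. That amount is limited by the geometry of $X$.

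The plan is the following. Section 2 fixes notation and lists the results we quote. Section 3 contains two martingale estimates. The obstruction is established in Section 4 (Theorem 4.4). In Section 5 we concentrate it in one retraction, construct matching kernels, and obtain the main result (Theorem 5.4). Section 6 is devoted to examples.

## 2 Preliminaries

All Banach spaces are real, reflexive and of dimension at least two. The closed unit ball of $X$ is $B_X$, and $\|\cdot\|_*$ is the dual norm. We write $d(X)\in[1,\infty]$ for the Banach–Mazur distance from $X$ to a Hilbert space.

### 2.1 Kernels

The *second difference* of a function $f$ is
$$\Delta f(y;v):=f(y+v)+f(y-v)-2f(y).$$
Let $f:X\to\mathbb R$ be continuous, convex and Gâteaux differentiable. Its *Bregman distance* is
$$D_f(z,y):=f(z)-f(y)-\langle\nabla f(y),z-y\rangle .$$
Since $D_f(\cdot,y)$ is nonnegative, vanishes at $y$ and differs from $f$ by an affine function,
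$$\Delta f(y+v/2;v/2)\le D_f(y+v,y)\le\Delta f(y;v).\tag{1}$$

The function $f$ is *totally convex* if $v_f(y,t):=\inf\{D_f(z,y):\|z-y\|=t\}$ is positive for all $y\in X$ and $t>0$. The quotient $v_f(y,t)/t$ is nondecreasing in $t$, and $D_f(z,y)\le\|\nabla f(z)-\nabla f(y)\|_*\|z-y\|$. Hence, for totally convex $f$,
$$\nabla f(y_n)\to\nabla f(y)\quad\Longrightarrow\quad y_n\to y.\tag{2}$$

**Definition 2.1** (Kernel). A convex function $f:X\to\mathbb R$ is a *kernel* if $f$ and its conjugate $f^*$ are everywhere finite, continuous, Gâteaux differentiable and totally convex.

These are the assumptions of [15, Theorem 4.5 and Corollary 4.7]. For a kernel, $f$ and $f^*$ are strictly convex and $\nabla f^*=(\nabla f)^{-1}$. By (2), $\nabla f$ is a homeomorphism of $X$ onto $X^*$.

### 2.2 Right Bregman retractions

An operator $T$ from a subset of $X$ into $X$ is *right Bregman firmly nonexpansive* (R-BFNE) if
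$$\langle\nabla f(Tx)-\nabla f(Tx'),Tx-Tx'\rangle\le\langle\nabla f(Tx)-\nabla f(Tx'),x-x'\rangle\tag{3}$$
for all $x,x'$ in its domain. It is *right quasi-Bregman nonexpansive* (R-QBNE) if $D_f(Tx,y)\le D_f(x,y)$ for all such $x$ and all fixed points $y$. A retraction $R$ of $X$ is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in X$ and $t\ge0$.

**Proposition 2.2** (Sunny R-QBNE retractions; [15, Corollary 4.6 and Proposition 4.11]). *Let $f$ be a kernel and let $C\subset X^*$ be nonempty, closed and convex. There is a unique sunny R-QBNE retraction $R_C$ of $X$ onto $\nabla f^*(C)$. For $y\in\nabla f^*(C)$, we have $R_Cx=y$ if and only if*
$$\langle\theta-\nabla f(y),x-y\rangle\le0\qquad\forall\,\theta\in C.\tag{4}$$
*Every sunny R-QBNE retraction of $X$ has this form.*

Adding two instances of (4) shows that $R_C$ is R-BFNE.

### 2.3 Martingales and the exponents of a space

A norm is *$p$-smooth* if its modulus of smoothness is at most $Ct^p$, and *$q$-convex* if its modulus of convexity is at least $c\varepsilon^q$, for some positive constants $C$ and $c$. Put
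$$p(X):=\sup\{p\ge 1: X\text{ has an equivalent }p\text{-smooth norm}\}\in[1,2],$$
$$q(X):=\inf\{q: X\text{ has an equivalent }q\text{-convex norm}\}\in[2,\infty],$$
and $\gamma(X):=p(X)/q(X)$. Thus $\gamma(X)=0$ when $q(X)=\infty$.

A *martingale* $M=(M_0,\dots,M_n)$ is always defined on a finite probability space, with $M_0$ constant. Its *steps* are $dM_k=M_k-M_{k-1}$. We count them by
$$\nu(M):=\mathbb E\,\#\{k:dM_k\ne0\},\qquad \nu_b(M):=\mathbb E\,\#\{k:\|dM_k\|\ge b\}.$$
The martingale is *dyadic* if $dM_k=\varepsilon_kv_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, where the $\varepsilon_k$ are independent uniform signs. For a dyadic martingale and any function $G$,
$$\mathbb E\,G(M_n)-G(M_0)=\frac12\sum_k\mathbb E\,\Delta G(M_{k-1};dM_k).\tag{5}$$
For an arbitrary martingale and $f$ as in (1),
$$\mathbb E f(M_n)-f(M_0)=\sum_k\mathbb E\,D_f(M_k,M_{k-1})\le\sum_k\mathbb E\,\Delta f(M_{k-1};dM_k).\tag{6}$$

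We use the following classical results of James [8], Enflo [6], Lindenstrauss [13] and Pisier [16]; see also [17, Chapters 10 and 11].

**Proposition 2.3** (Renorming theorems).

(i) *The following are equivalent: $X$ is superreflexive; $q(X)<\infty$; $p(X)>1$; for each $b>0$, the dyadic martingales in $B_X$ all of whose steps have norm at least $b$ have bounded length.*

(ii) *$1/p(X)+1/q(X^*)=1$.*

(iii) *For $2\le q<\infty$, the space $X$ has an equivalent $q$-convex norm if and only if there is $A>0$ such that every martingale in $X$ satisfies*
$$\sum_k\mathbb E\|dM_k\|^q\le A\,\mathbb E\|M_n\|^q.\tag{7}$$

By (ii) and (iii), adding a finite dimensional summand to $X$ changes neither $p(X)$ nor $q(X)$.

## 3 Two martingale estimates

The arguments in this section are variants of Pisier's renorming construction and submultiplicativity method [16]. We give full proofs because we need these particular formulations.

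**Lemma 3.1** (Counting long steps). *Let $A,s>0$. Suppose that $\nu_b(V)\le Ab^{-s}$ for all $b\in(0,1]$ and all dyadic martingales $V$ in $B_X$. Then $q(X)\le s$.*

*Proof.* Fix $\sigma>s$. The steps of a dyadic martingale $V$ in $B_X$ have norm at most one, so
$$\sum_k\mathbb E\|dV_k\|^\sigma\le\sum_{j\ge1}2^{-(j-1)\sigma}\nu_{2^{-j}}(V)\le A\,2^\sigma\sum_{j\ge1}2^{-j(\sigma-s)}<\infty .$$
For $y\in B_X$, let $-G(y)$ be the supremum of the left-hand side over all such $V$ with $V_0=y$. Then $G$ is even and bounded. Joining martingales which start at $y+v$ and $y-v$ by a first step $\pm v$, we obtain
$$\Delta G(y;v)\ge2\|v\|^\sigma\qquad\text{whenever }y\pm v\in B_X.$$
Being bounded and midpoint convex, $G$ is convex and Lipschitz on $\frac12B_X$, say with constant $\Lambda$. Add a constant so that $G(0)=0$. Then $G(y)\ge\|y\|^\sigma$. Hence $S:=\{G\le4^{-\sigma}\}$ is contained in $\frac14B_X$ and is the unit ball of an equivalent norm.

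If $y\pm v\in S$, then $G(y)\le4^{-\sigma}-\|v\|^\sigma$. Therefore $(1+t)y\in S$ for $t=\min\{1,4\|v\|^\sigma/\Lambda\}$, and the new norm of $y$ is at most $1-t/2$. Thus the new norm is $\sigma$-convex. $\square$

For $a\in(0,1]$, define the *exit cost*
$$N(a):=\inf\frac{\nu(U)}{\mathbb P(\|U_n\|\ge1)}.$$
The infimum is taken over all martingales $U$ in $X$, of any length, such that $U_0=0$, all steps have norm at most $a$, and the denominator is positive. Clearly $1\le N(a)<\infty$, and $N$ is nonincreasing. It will be essential that the next bound holds at every scale.

**Lemma 3.2** (Leaving the ball in few steps). *For every $a\in(0,1]$, we have $N(a)\le(4/a)^{p(X)}$.*

*Proof.* Let $r>0$, and let $U$ start at zero and have steps of norm at most $ra$. We cut $U$ into blocks. Put $\sigma_0=0$, and let $\sigma_j$ be the first $k>\sigma_{j-1}$ with $\|U_k-U_{\sigma_{j-1}}\|\ge r$. If such a $k$ exists, call the $j$th block *complete*; otherwise put $\sigma_j=n$. Let $J$ be the number of complete blocks and set $Z_j=U_{\sigma_j}-U_{\sigma_{j-1}}$. Then $\|Z_j\|\le2r$ for all $j$, $\|Z_{J+1}\|<r$, and $Z_j=0$ for $j>J+1$.

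Apply the definition of $N(a)$ to each of the martingales $r^{-1}(U_{k\wedge\sigma_j}-U_{k\wedge\sigma_{j-1}})_k$ and sum over $j$. This gives
$$N(a)\,\mathbb EJ\le\nu(U).\tag{8}$$

We draw two conclusions. First, taking $r=1$, we see that every martingale which starts at zero and has steps of norm at most $a$ satisfies
$$\mathbb E\|U_n\|\le1+2\nu(U)/N(a).\tag{9}$$

Second, take $r=a'/4$, where $a'\in(0,1]$. By optional sampling, $2Z_2,2Z_3,\dots$ are the steps of a martingale $W$ starting at zero. They have norm at most $a'$, and $\nu(W)\le\mathbb EJ$. The last value of $W$ is $2(U_n-Z_1)$, which has norm at least one whenever $\|U_n\|\ge1$. Thus $N(a')\,\mathbb P(\|U_n\|\ge1)\le\mathbb EJ$, and (8) yields
$$N(aa'/4)\ge N(a)N(a').\tag{10}$$

Suppose now that the lemma fails. Then $N(4\alpha)\ge\alpha^{-p}$ for some $\alpha\in(0,1/4]$ and some $p>p(X)\ge1$. By (10), $N(4\alpha^m)\ge\alpha^{-pm}$ for all $m\ge1$. Since $N$ is nonincreasing and at least one, it follows that $N(a)\ge ca^{-p}$ on $(0,1]$, where $c=\alpha^p$.

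Let $b\in(0,1]$, and let $V$ be a dyadic martingale in $B_{X^*}$ with steps $\varepsilon_k\eta_k$. Choose unit vectors $x_k$, depending only on $\varepsilon_1,\dots,\varepsilon_{k-1}$, such that $\langle\eta_k,x_k\rangle=\|\eta_k\|_*$. Put $a=(cb/4)^{1/(p-1)}$ and define $U$ by
$$U_0=0,\qquad dU_k=a\,\varepsilon_kx_k\mathbf 1_{\{\|\eta_k\|_*\ge b\}}.$$
Then $\nu(U)=\nu_b(V)$. By the orthogonality of martingale steps and (9),
$$ab\,\nu_b(V)\le\mathbb E\langle V_n,U_n\rangle\le1+2c^{-1}a^p\nu_b(V)=1+\tfrac12ab\,\nu_b(V).$$
Hence $\nu_b(V)\le2/(ab)$, which is a constant multiple of $b^{-p/(p-1)}$. Lemma 3.1 gives $q(X^*)\le p/(p-1)$. By Proposition 2.3(ii), this means that $p(X)\ge p$, a contradiction. $\square$

## 4 Obstructions valid for all kernels

Let $f:X\to\mathbb R$ be continuous, strictly convex and Gâteaux differentiable. For $y\ne z$, put
$$\rho_f(y,z):=\frac{\langle\nabla f(z)-\nabla f(y),z-y\rangle}{\|\nabla f(z)-\nabla f(y)\|_*}.$$
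Then $0<\rho_f(y,z)\le\|z-y\|$. For a kernel, this is the least possible distance between two points which an R-BFNE operator maps to $y$ and $z$.

**Lemma 4.1** (Distance between preimages). *Let $f$ be a kernel and let $y\ne z$.*

(i) *If $T$ is R-BFNE, $Tx=y$ and $Tx'=z$, then $\rho_f(y,z)\le\|x-x'\|$.*

(ii) *There is $u\in X$ such that*
$$\|u\|=\rho_f(y,z)\quad\text{and}\quad\langle\nabla f(z)-\nabla f(y),y+u-z\rangle=0.\tag{11}$$
*If $C$ is the segment $[\nabla f(y),\nabla f(z)]$, then $R_Cy=y$ and $R_C(y+u)=z$.*

*Proof.* Part (i) is immediate from (3). For (ii), multiply by $\rho_f(y,z)$ a unit vector at which $\nabla f(z)-\nabla f(y)$ attains its norm. The last assertion follows from (4). $\square$

**Definition 4.2** (Attainable modulus). A *modulus* is a nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(t)\to0$ as $t\to0$. It is *attainable in $X$* if there are a continuous, strictly convex and Gâteaux differentiable function $f:X\to\mathbb R$ and a ball $B$ of positive radius such that
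$$\|y-z\|\le\Omega(\rho_f(y,z))\qquad\text{for all distinct }y,z\in B.\tag{12}$$

For linear $\Omega$ in a Hilbert space, (12) says that $\nabla f$ is $\delta$-monotone, a notion studied by Kovalev [11]. Kovalev and Maldonado [12] related quasiconformality of gradients in $\mathbb R^n$ to roundness of the sections of the potential. The next lemma is a roundness statement in this spirit, for an arbitrary modulus and norm.

**Lemma 4.3** (Comparison of second differences). *Assume (12), and let $B$ contain the closed ball with center $y$ and radius $\|v\|>0$. If*
$$\|u\|\le\|v\|/4\quad\text{and}\quad\Omega(4\|u\|)<\|v\|/2,$$
*then $\Delta f(y;u)\le\Delta f(y;v)$.*

*Proof.* The function $F:=\Delta f(y;\cdot)$ is even and convex, and $\nabla F(w)=\nabla f(y+w)-\nabla f(y-w)$. Take $w=v/2+u$. Then $\|v\|/4\le\|w\|\le\|v\|$, so (12) gives
$$\Omega(\rho_f(y-w,y+w))\ge2\|w\|>\Omega(4\|u\|).$$
Thus $\rho_f(y-w,y+w)>4\|u\|$, that is, $\langle\nabla F(w),w\rangle>2\|u\|\,\|\nabla F(w)\|_*$. Since $v-w=w-2u$, convexity yields
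$$F(v)\ge F(w)+\langle\nabla F(w),w-2u\rangle\ge F(v/2+u).$$
The same argument applies to $-u$. Consequently,
$$F(u)\le\tfrac12F(u+v/2)+\tfrac12F(u-v/2)\le F(v).\qquad\square$$

**Theorem 4.4** (Restrictions on attainable moduli).

(i) *If some modulus is attainable in $X$, then $X$ is superreflexive.*

(ii) *If $Lt^\gamma$ is attainable in $X$, where $L>0$ and $0<\gamma\le1$, then $\gamma\le\gamma(X)$.*

(iii) *If $Lt$ is attainable in $X$, then $d(X)\le2L$.*

*Proof.* Assume (12). We may shrink $B$ so that $f$ is bounded on it. Replacing $f$ by $f(y_0+\lambda\,\cdot)$ replaces $\Omega(t)$ by $\Omega(\lambda t)/\lambda$. This preserves the exponent in (ii) and the constant in (iii). We may therefore assume that $B=4B_X$ and that $|f|\le M$ on $B$.

*Step 1: convexity at unit scale.* Fix $u_0\ne0$ with $\|u_0\|\le1/4$ and $\Omega(4\|u_0\|)<1/2$. By strict convexity and continuity, there are $\kappa>0$ and $\tau\in(0,1]$ such that $\Delta f(y;u_0)\ge\kappa$ whenever $\|y\|\le\tau$. Lemma 4.3 then gives
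$$\Delta f(y;w)\ge\kappa\qquad\text{for }\|y\|\le\tau,\quad1\le\|w\|\le2.\tag{13}$$

*Step 2: averaging along a martingale.* Let $b\in(0,1]$, and let $a>0$ satisfy
$$a\le\tau b/4\quad\text{and}\quad\Omega(4a)<\tau b/2.\tag{14}$$
We claim that every dyadic martingale $V$ in $B_X$ satisfies
$$\nu_b(V)\le\frac{8M}{\kappa}\,N(a).\tag{15}$$

Let $U$ be a martingale as in the definition of $N(a)$. Stopping $U$ when its norm first reaches one does not increase the quotient in that definition. So we may assume that $\|U_k\|\le2$ for all $k$. Put $\pi=\mathbb P(\|U_n\|\ge1)$ and
$$G(y):=\sum_{\pm}\sum_k\mathbb E\big[\mathbf 1_{\{dU_k\ne0\}}f(y\pm U_{k-1})\big].$$
The function $G$ is convex, and $|G|\le2M\nu(U)$ on $\tau B_X$.

Let $\|y\|\le\tau$ and $\tau b\le\|v\|\le\tau$. We use in turn (13), inequality (6) for the martingales $y\pm U$, and Lemma 4.3. The lemma applies because of (14) and because $\|y\pm U_{k-1}\|+\|v\|\le4$. We obtain
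$$\begin{aligned}
\kappa\pi&\le\mathbb E\,\Delta f(y;U_n)=\sum_\pm\big(\mathbb Ef(y\pm U_n)-f(y)\big)\\
&\le\sum_\pm\sum_k\mathbb E\,\Delta f(y\pm U_{k-1};dU_k)\\
&\le\sum_\pm\sum_k\mathbb E\big[\mathbf 1_{\{dU_k\ne0\}}\Delta f(y\pm U_{k-1};v)\big]=\Delta G(y;v).
\end{aligned}$$
Now apply (5) to $G$ and $\tau V$, where $V=(V_0,\dots,V_m)$. All terms of the sum are nonnegative, so
$$\tfrac12\kappa\pi\,\nu_b(V)\le\mathbb E\,G(\tau V_m)-G(\tau V_0)\le4M\nu(U).$$
Dividing by $\pi$ and taking the infimum over $U$ proves (15).

*Step 3: proof of (i) and (ii).* For every $b\in(0,1]$, some $a$ satisfies (14). Hence (15) and Proposition 2.3(i) prove (i).

If $\Omega(t)=Lt^\gamma$, then (14) holds with $a=cb^{1/\gamma}$, where $c>0$ does not depend on $b$. By (15) and Lemma 3.2, $\nu_b(V)\le Ab^{-p(X)/\gamma}$ for a constant $A$. Lemma 3.1 now gives $q(X)\le p(X)/\gamma$, which is (ii).

*Step 4: proof of (iii).* Let $E$ be a finite dimensional subspace of $X$ and let $h=f|_E$. Restriction does not increase the norm of a functional. Thus, if $y,y+v\in B\cap E$, then $\nabla h(y+v)-\nabla h(y)$ belongs to the closed and convex cone
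$$\{\xi\in E^*:\ \|\xi\|_*\|v\|\le L\langle\xi,v\rangle\}.$$
This property persists on a smaller ball when $h$ is convolved with a smooth probability density of small support. The convolution is strictly convex, so it has a nonzero Hessian $H$ at some interior point of that ball. The operator $H:E\to E^*$ is symmetric and positive semidefinite, and
$$\|Hv\|_*\|v\|\le L\langle Hv,v\rangle\qquad\forall\,v\in E.\tag{16}$$
If $Hv_0=0$ with $v_0\ne0$, then applying (16) to $v+tv_0$ and letting $t\to\infty$ would give $H=0$. Hence $|v|:=\langle Hv,v\rangle^{1/2}$ is a Euclidean norm.

Let $\lambda$ and $\mu$ be the maximum and the minimum of $\|\cdot\|$ on $\{|v|=1\}$, attained at $v_1$ and $v_2$, respectively. Changing a sign, we may assume that $s:=\langle Hv_1,v_2\rangle\ge0$. A norming functional of $v_1$ is bounded by $\lambda|\cdot|$, with equality at $v_1$, so it equals $\lambda Hv_1$. For $v=v_1+v_2$, we therefore have
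$$\|v\|\ge\lambda(1+s),\qquad\|Hv\|_*\ge(1+s)/\mu,\qquad\langle Hv,v\rangle=2(1+s).$$
By (16), $\lambda/\mu\le2L$.

Thus every finite dimensional subspace carries a Euclidean norm between $\|\cdot\|$ and $2L\|\cdot\|$. A pointwise limit of these norms, along an ultrafilter refining the order filter of these subspaces, is such a norm on $X$ (*cf.* [9]). $\square$

## 5 Continuity of sunny right Bregman retractions

By Lemma 4.1, Theorem 4.4 restricts the estimates which can hold for all retractions with a common constant. We now show that a single retraction suffices, so that nothing is gained by letting the constant depend on the retraction or on the point.

**Proposition 5.1** (One retraction violating many moduli). *Let $X$ be infinite dimensional and let $f$ be a kernel. Let $\Omega_1,\Omega_2,\dots$ be moduli, none of which is attainable in any quotient $X/\mathbb Ra$ with $a\ne0$. Then there are a compact and convex set $C\subset X^*$ and sequences $\{x_k\}$ and $\{x_k'\}$, both converging to $\nabla f^*(0)$, such that*
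$$\|R_Cx_k-R_Cx_k'\|>\Omega_k(\|x_k-x_k'\|)\qquad\forall\,k\ge1.$$

*Proof.* We first make the following claim. Given $k\ge1$, $\zeta\in X^*$ and $a\ne0$, there are distinct $\xi,\eta\in\zeta+a^\perp$, arbitrarily close to $\zeta$, such that $y=\nabla f^*(\xi)$ and $z=\nabla f^*(\eta)$ satisfy
$$\|y-z\|>\Omega_k(\rho_f(y,z)).\tag{17}$$

To see this, let $Q:X\to Y=X/\mathbb Ra$ be the quotient map and identify $Y^*$ with $a^\perp$. The function $g:=f^*(\zeta+\cdot)$ on $Y^*$ is continuous and totally convex, and $\nabla g=Q\nabla f^*(\zeta+\cdot)$. Its conjugate $h$ satisfies $h(Qx)\le f(x)-\langle\zeta,x\rangle$, so $h$ is finite and continuous on $Y$. Its subdifferential $(\nabla g)^{-1}$ is single-valued and injective. Hence $h$ is Gâteaux differentiable and strictly convex, and $\nabla h$ is continuous by (2).

Since $\Omega_k$ is not attainable in $Y$, there are distinct points $\bar y,\bar z$, arbitrarily close to $\nabla g(0)$, with $\|\bar y-\bar z\|>\Omega_k(\rho_h(\bar y,\bar z))$. Put $\xi=\zeta+\nabla h(\bar y)$ and $\eta=\zeta+\nabla h(\bar z)$. Then $Qy=\bar y$ and $Qz=\bar z$. Consequently, $\rho_f(y,z)=\rho_h(\bar y,\bar z)$ and $\|y-z\|\ge\|\bar y-\bar z\|$. This proves the claim.

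We now place such pairs along a parabola. Take $e_1,e_2\in X$ with biorthogonal functionals $e_1^*,e_2^*$, and put
$$t_k=2^{-k},\qquad\zeta_k=t_ke_1^*+t_k^2e_2^*,\qquad a_k=2t_ke_1-e_2.$$
For $j\ne k$, we have
$$\langle\zeta_j-\zeta_k,a_k\rangle=-(t_j-t_k)^2\le-\tfrac14\max\{t_j,t_k\}^2.$$
Let $A=\sup_k\|a_k\|$ and $D=2(\|e_1^*\|_*+\|e_2^*\|_*+1/A)$. By the claim and the continuity of $\nabla f^*$, we can choose $\xi_k,\eta_k\in\zeta_k+a_k^\perp$, within distance $t_k^2/(8A)$ of $\zeta_k$, such that $y_k=\nabla f^*(\xi_k)$ and $z_k=\nabla f^*(\eta_k)$ satisfy (17) and
$$\|y_k-z_k\|\le t_k^3/(16D).$$

Let $C$ be the closed convex hull of all the $\xi_k$ and $\eta_k$. These points tend to zero, so $C$ is compact. Its diameter is at most $D$. If $j\ne k$ and $\theta\in\{\xi_j,\eta_j\}$, then
$$\langle\theta-\xi_k,a_k\rangle=\langle\theta-\eta_k,a_k\rangle\le-(t_j-t_k)^2+t_j^2/8\le-t_k^2/8.\tag{18}$$

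Choose $u_k$ as in (11) for the pair $y_k,z_k$, and set
$$x_k=y_k+t_ka_k,\qquad x_k'=x_k+u_k.$$
Both sequences converge to $\nabla f^*(0)$. It suffices to check (4) at the points which generate $C$. Hence (18) and the equality $\langle\eta_k-\xi_k,a_k\rangle=0$ show that $R_Cx_k=y_k$.

Next, $x_k'-z_k=t_ka_k+w_k$, where $w_k=y_k+u_k-z_k$ has norm at most $t_k^3/(8D)$. By (11), the pairing $\langle\theta-\eta_k,t_ka_k+w_k\rangle$ vanishes for $\theta\in\{\xi_k,\eta_k\}$. At the other generators it is at most $-t_k^3/8+D\|w_k\|\le0$, by (18). Therefore $R_Cx_k'=z_k$. Since $\|x_k-x_k'\|=\rho_f(y_k,z_k)$, the conclusion follows from (17). $\square$

We turn to the positive direction. The following estimate is of the familiar type found in [1, 4, 10], and we claim no novelty for it when $f$ is a power of the norm.

**Lemma 5.2** (A sufficient condition). *Let $f:X\to\mathbb R$ be continuous, convex, even and positively homogeneous of some degree greater than one. Suppose that $1<p\le q<\infty$ and that, for some $c,C>0$,*
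$$c\|v\|^q\le\Delta f(y;v)\le C\|v\|^p\qquad\text{for }\|y\|\le1,\ \|v\|\le4.\tag{19}$$
*Then $f$ is a kernel, and there is $L>0$ such that every R-BFNE operator $T$ satisfies*
$$\|Tx-Tx'\|\le L\max\{\|Tx\|,\|Tx'\|\}^{1-p/q}\,\|x-x'\|^{p/q}.\tag{20}$$
*In particular, $T$ is $(p/q)$-Hölder on bounded subsets of its domain.*

*Proof.* By homogeneity, (19) holds on each bounded set, with other constants. The upper bound makes $f$ Fréchet differentiable. The lower bound and (1) make it totally convex. Since $2f(v)=\Delta f(0;v)$, the function $f$ is supercoercive. So $f^*$ is finite and continuous, and it is Gâteaux differentiable because $f$ is strictly convex.

Expanding the inequality $D_f(y+v,z)\ge0$, we get
$$\langle\nabla f(z)-\nabla f(y),v\rangle\le D_f(y+v,y)+D_f(y,z).\tag{21}$$
Recall that $D_{f^*}(\nabla f(z),\nabla f(y))=D_f(y,z)$. By (21) and (1), this quantity is at least $t\|\nabla f(z)-\nabla f(y)\|_*-C_yt^p$ for all $t\in(0,1]$, where $C_y$ depends only on $y$. Hence $f^*$ is totally convex, and $f$ is a kernel.

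Let $y,z\in B_X$ be distinct. Put $\rho=\rho_f(y,z)\le2$ and
$$S=\langle\nabla f(z)-\nabla f(y),z-y\rangle=D_f(y,z)+D_f(z,y).$$
Choose $v$ of norm $2\rho$ for which the left-hand side of (21) equals $2S$. Then $S\le C(2\rho)^p$. On the other hand, $S\ge c2^{-q}\|y-z\|^q$ by (1) and (19). Thus $\|y-z\|\le L\rho^{p/q}$ for a constant $L$.

Since $\rho_f(\lambda y,\lambda z)=\lambda\rho_f(y,z)$ for $\lambda>0$, rescaling and Lemma 4.1(i) give (20). Fixing $x'$ in (20) shows that $T$ is bounded on bounded sets, because $1-p/q<1$. The last assertion follows. $\square$

Condition (19) requires smoothness and convexity of the same function, whereas $p(X)$ and $q(X)$ refer to different norms. The function used below is Pisier's [16]. What we need in addition is that his construction retains the smoothness of the norm from which it starts.

**Proposition 5.3** (Matching kernels). *Let $1<p\le2\le q<\infty$. If $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm, then some function $f$ on $X$ satisfies the assumptions of Lemma 5.2.*

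*Proof.* We may assume that $\|\cdot\|$ is $p$-smooth. Then there is $C_1$ such that
$$\|x+v\|^q+\|x-v\|^q-2\|x\|^q\le C_1(\|x\|+\|v\|)^{q-p}\|v\|^p.\tag{22}$$
This is clear if $\|v\|\ge\|x\|$. Otherwise normalize $\|x\|=1$ and write $\|x\pm v\|=1+s_\pm$. Then $|s_\pm|\le\|v\|$, and $s_++s_-$ is at most a constant multiple of $\|v\|^p$. So (22) follows from the inequality $(1+s)^q\le1+qs+C_qs^2$ for $|s|\le1$.

Let $A$ be the constant in (7). For a dyadic martingale $V$ with $V_0=0$, put
$$\Phi_V(x):=2A\,\mathbb E\|x+V_n\|^q-\sum_k\mathbb E\|dV_k\|^q,\qquad f(x):=\inf_V\Phi_V(x).$$
By (7), $\Phi_V(x)\ge A\,\mathbb E\|x+V_n\|^q$. Using also $V=0$, we get $A\|x\|^q\le f(x)\le2A\|x\|^q$. It also follows that the infimum defining $f(x)$ may be restricted to those $V$ for which
$$\mathbb E\|x+V_n\|^q\le2\|x\|^q.\tag{23}$$

The function $f$ is even and $q$-homogeneous. Joining two martingales by a first step $\pm v$ gives $\Delta f(x;v)\ge2\|v\|^q$. In particular, $f$ is midpoint convex. Being locally bounded, it is convex and continuous.

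Finally, let $V$ satisfy (23). By (22) and the inequalities of Jensen and Minkowski,
$$\begin{aligned}
f(x+v)+f(x-v)&\le\Phi_V(x+v)+\Phi_V(x-v)\\
&\le2\Phi_V(x)+2AC_1(2\|x\|+\|v\|)^{q-p}\|v\|^p.
\end{aligned}$$
Taking the infimum over these $V$ yields the upper bound in (19). $\square$

We can now collect our results.

**Theorem 5.4** (Optimal regularity of sunny R-QBNE retractions). *Let $X$ be an infinite dimensional reflexive Banach space.*

(i) *Suppose that $\gamma(X)<1$. For every kernel $f$, there is a sunny R-QBNE retraction of $X$ onto a compact set which is not $\gamma$-Hölder on any neighborhood of $\nabla f^*(0)$, for any $\gamma>\gamma(X)$.*

(ii) *If $0<\gamma<\gamma(X)$, then there is a kernel for which every R-BFNE operator, and in particular every sunny R-QBNE retraction of $X$, is $\gamma$-Hölder on bounded sets. The same is true for $\gamma=\gamma(X)>0$ if $p(X)$ and $q(X)$ are both attained.*

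(iii) *There is a kernel for which all sunny R-QBNE retractions of $X$ are locally Lipschitz if and only if $X$ is isomorphic to a Hilbert space. Otherwise, every kernel has such a retraction onto a compact set which is not locally Lipschitz.*

(iv) *Suppose that $X$ is not superreflexive. For every kernel and every modulus $\Omega$, there are a sunny R-QBNE retraction $R$ of $X$ onto a compact set and sequences $\{x_k\}$ and $\{x_k'\}$ with a common limit such that $\|Rx_k-Rx_k'\|>k\,\Omega(\|x_k-x_k'\|)$ for all $k\ge1$.*

*Proof.* If $Y=X/\mathbb Ra$ with $a\ne0$, then $X$ is isomorphic to $Y\oplus\mathbb R$. Hence $\gamma(Y)=\gamma(X)$. Moreover, $Y$ is superreflexive, or isomorphic to a Hilbert space, exactly when $X$ is. Note also that $\nabla f^*(C)$ is compact whenever $C$ is.

For (i), choose $\gamma_k\in(\gamma(X),1]$ converging to $\gamma(X)$. By Theorem 4.4(ii), Proposition 5.1 applies to $\Omega_k(t)=kt^{\gamma_k}$. Suppose that the resulting retraction were $\gamma$-Hölder near $\nabla f^*(0)$ with constant $L$, for some $\gamma>\gamma(X)$. Put $\delta_k=\|x_k-x_k'\|$. For all large $k$, we would have $k\delta_k^{\gamma_k}<L\delta_k^\gamma\le L\delta_k^{\gamma_k}$, which is impossible.

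Part (ii) follows from Proposition 2.3(i), Proposition 5.3 and Lemma 5.2, with $p$ and $q$ chosen so that $p/q\ge\gamma$.

If $|\cdot|$ is an equivalent Hilbert norm and $f=\frac12|\cdot|^2$, then (3) shows that every R-BFNE operator is nonexpansive for $|\cdot|$. If there is no such norm, then Theorem 4.4(iii) allows us to apply Proposition 5.1 to $\Omega_k(t)=kt$. This proves (iii).

For (iv), use Theorem 4.4(i) and Proposition 5.1 with $\Omega_k=k\Omega$. $\square$

The Lipschitz case has a quantitative form, which is also meaningful in finite dimensions.

**Corollary 5.5** (The best common Lipschitz constant). *For every reflexive Banach space $X$ of dimension at least two,*
$$\tfrac12\,d(X)\le\inf_f\,\sup_C\,\operatorname{Lip}(R_C)\le d(X),$$
*where $f$ ranges over all kernels and $C$ over all nonempty, closed and convex subsets of $X^*$.*

*Proof.* If all the $R_C$ are $L$-Lipschitz, then Lemma 4.1(ii) gives $\|y-z\|\le L\rho_f(y,z)$ for all $y\ne z$. So $d(X)\le2L$ by Theorem 4.4(iii). The upper bound is obtained from the kernels $\frac12|\cdot|^2$, where $|\cdot|$ is an equivalent Hilbert norm. $\square$

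## 6 Examples

### 6.1 Lebesgue spaces

**Example 6.1** (The power kernel is optimal). Let $X=L^r$ be infinite dimensional, where $1<r<\infty$. It is classical that $p(X)=\min\{r,2\}$ and $q(X)=\max\{r,2\}$ (see [14, Section 1.e]). Take $f=\|\cdot\|^r$.

The scalar expression $|s+t|^r+|s-t|^r-2|s|^r$ is comparable to $(|s|+|t|)^{r-2}t^2$, with constants depending only on $r$. So $\Delta f(y;v)$ is comparable to
$$I:=\int(|y|+|v|)^{r-2}v^2.$$
For $r\ge2$, a pointwise comparison and Hölder's inequality give
$$\|v\|^r\le I\le(\|y\|+\|v\|)^{r-2}\|v\|^2.$$
For $r\le2$, both inequalities are reversed. By Lemma 5.2, every R-BFNE operator is Hölder on bounded sets with exponent $\min\{r/2,2/r\}$. By Theorem 5.4(i), if $r\ne2$, no kernel gives a larger exponent, even locally and even for sunny retractions onto compact sets.

### 6.2 Other spaces

Table 1 lists some values of the critical exponent. The third row shows that the exponent of a direct sum can be strictly smaller than the exponents of both summands.

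| $X$ | $p(X)$ | $q(X)$ | $\gamma(X)$ |
|---|---|---|---|
| $L^r$, $1<r\le2$ | $r$ | $2$ | $r/2$, achieved |
| $L^s$, $2\le s<\infty$ | $2$ | $s$ | $2/s$, achieved |
| $\ell_r\oplus\ell_s$, $1<r<2<s<\infty$ | $r$ | $s$ | $r/s$, achieved |
| $(\bigoplus_n\ell_1^n)_2$ | $1$ | $\infty$ | $0$, every modulus fails |

Table 1: Critical Hölder exponents of sunny R-QBNE retractions

**Example 6.2** (The critical exponent need not be achieved). Let $r_n$ decrease strictly to $2$, choose integers $k_n$ with $k_n^{1/2-1/r_n}\to\infty$, and put $X=(\bigoplus_n\ell_{r_n}^{k_n})_2$. Uniform power type estimates are preserved by $\ell_2$-sums [7], and finitely many summands may be discarded. Hence $p(X)=q(X)=2$. However, $d(\ell_r^k)=k^{|1/2-1/r|}$, so $X$ is not isomorphic to a Hilbert space. By Theorem 5.4, every exponent in $(0,1)$ is achieved by some kernel, while every kernel has a sunny R-QBNE retraction which is not locally Lipschitz.

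**Remark 6.3** (Finite dimensional spaces). Let $k\ge2$ and $1\le r\le\infty$. By Corollary 5.5, for every kernel on $\ell_r^k$, a common Lipschitz constant of the sunny R-QBNE retractions is at least $\frac12k^{|1/2-1/r|}$. The Euclidean kernel is therefore optimal up to a factor of two. $\diamondsuit$
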